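# Convex, Unconstrained, and Exact: Finite-Time DAG Recovery via Schatten-Norm Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for causal discovery minimize a fitting loss under a nonconvex acyclicity constraint. Existing guarantees that they reach the true directed acyclic graph (DAG) are local, or limited to two variables.

We show that in the standard identifiable setting **DAG learning is a convex problem**. It suffices to delete the acyclicity constraint and replace the Frobenius norm of the residuals by a Schatten $p$-norm. With equal noise variances and $p=\infty$, the true weight matrix is the unique population minimizer. For polynomially large $p$, we prove **global finite-time recovery** from finite samples: a dual gradient iteration finds a causal order and the exact signed support in polynomially many steps. No faithfulness, irrepresentability or condition-number assumption is needed. As $p\to\infty$, the population minimizer tends to the truth if and only if noise variances never decrease along an edge. We also show that a linear program identifies nonlinear additive noise models with a common unknown noise law.

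## 1 Introduction

NOTEARS (Zheng et al., 2018) turned the search over DAGs into a smooth program with one equality constraint. Much later work redesigned that constraint (Bello et al., 2022; Wu and Li, 2026). The underlying question is whether a single continuous program can be solved efficiently, without a good initial guess, and return the true graph.

**The Gap: Local Identification vs. Global Recovery.** Wu and Li (2026) argue that proximal iterates acquire the exact support after finitely many steps. Their argument needs an irrepresentable condition, and it presupposes convergence to the stationary point near the truth. Deng et al. (2023) ask whether a tractable solution path reaches the global optimum, and construct one for two variables. For nonnegative weights, Rey et al. (2026) exclude spurious interior stationary points of a population objective and prove local convergence. All these programs are nonconvex. Polynomial-time recovery under equal variances is known through combinatorial algorithms that remove sources or sinks in turn (Ghoshal and Honorio, 2018; Chen et al., 2019; Daskalakis et al., 2025).

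**Our Solution: Change the Norm.** For a data matrix $\mathbf X\in\mathbb R^{n\times d}$, we solve

$$\min_{W:\ \operatorname{diag}W=0}\ \|\mathbf X-\mathbf XW\|_{S_p},$$

where $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values. At $p=2$ this is neighborhood regression, which estimates an undirected graph. As $p$ grows, the Lagrange multipliers of the $d$ diagonal entries separate and orient the edges.

**Contributions.**

- **Exact Convexity.** We give what is, to our knowledge, the first convex program in the weight matrix whose solution is the true DAG (Theorem 2.2). We characterize the linear models for which the approach works (Theorem 4.1).
- **Global Finite-Time Recovery.** We prove exact recovery in any dimension, with signed weights, polynomially many samples and polynomially many iterations (Theorem 3.5 and Corollary 3.6). This is the main result.
- **Nonlinear Models.** We show that a max-min optimal transport problem recovers arbitrary nonlinear mechanisms without a search over orders (Theorem 4.3).

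All proofs are in the appendices.

## 2 Theoretical Analysis of Spectral Losses

Let $d\ge2$ and $X=W^{*\top}X+\xi$, where $W^*$ is acyclic and $W^*_{ij}\ne0$ denotes an edge $i\to j$. The noise $\xi$ has mean zero and covariance $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0$. With $B_*=I-W^*$, the covariance of $X$ is $\Sigma=B_*^{-\top}\Omega B_*^{-1}$.

### 2.1 Core Finding: The Loss Can Enforce Acyclicity

**Remark 2.1 (No Convex Constraint).** Every zero-diagonal matrix is the average of a strictly upper and a strictly lower triangular matrix. A convex constraint that admits all DAGs therefore admits every such matrix.

**Theorem 2.2 (Exact Convexity).** *If all $\sigma_j$ are equal, then $W^*$ is the unique minimizer of the convex function*

$$W\mapsto\lambda_{\max}\big((I-W)^\top\Sigma(I-W)\big)$$

*over all real matrices with zero diagonal.*

*Implication: population DAG learning is a semidefinite program of order $2d$, and the noise level need not be known.*

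The proof adapts the sink-by-sink induction behind identifiability (Peters and Bühlmann, 2014) to cyclic competitors. A direct quantitative version would lose a square root at each layer of the graph. Polynomial guarantees need a different argument, which works with the dual variables of a smoothed problem.

### 2.2 Smoothing: The Schatten Loss and Its Multipliers

Given a covariance estimate $S\succ0$ and $2\le p<\infty$, define

$$\widehat W_p=\operatorname*{arg\,min}_{\operatorname{diag}W=0}\ \frac1p\operatorname{tr}\Big[\big((I-W)^\top S(I-W)\big)^{p/2}\Big].\tag{1}$$

The objective equals $\frac1p\|S^{1/2}(I-W)\|_{S_p}^p$, so it is strictly convex and differentiable. For $S=\mathbf X^\top\mathbf X/n$, this is the program of Section 1.

Put $\alpha=\frac p{2(p-1)}$. For a positive diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_d)$, define

$$N=DS^{-1}D,\qquad B(D)=D^{-1}N^\alpha,\qquad T(D)_i=\frac{D_i}{B(D)_{ii}}.$$

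Let $W(D)$ be the off-diagonal part of $-B(D)$. Since $N^\alpha$ is symmetric,

$$D_i\,W(D)_{ij}=D_j\,W(D)_{ji}.\tag{2}$$

Write $\operatorname{dist}(D,D')=\max_i|\log(D_i/D_i')|$.

**Theorem 2.3 (Global Contraction).** *For every $S\succ0$:*

1. *$T$ preserves the entrywise order and contracts $\operatorname{dist}$ by the factor $\gamma=1-\frac1{p-1}$.*
2. *Its unique fixed point $\widehat D$ is the Lagrange multiplier of (1), and $\widehat W_p=W(\widehat D)$.*
3. *If $B(D)_{ii}\le1$ for all $i$, then $D\le\widehat D$.*
4. *$\lambda_{\min}(S)^{p/2}\le\widehat D_i\le\lambda_{\max}(S)^{p/2}$ for all $i$.*

*Implication: by (2), the stronger of two opposite weights points toward the larger multiplier. The stronger weights therefore never form a cycle.*

Related diagonal iterations appear in private matrix factorization (Denisov et al., 2022; Rush, 2026). Our contraction argument follows the one Cohen and Peng (2015) used for Lewis weights.

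### 2.3 Our Algorithmic Solution: Multiplicative Dual Ascent

The dual objective has gradient $(1-B(D)_{ii})_i$, so $T$ is a multiplicative ascent step. Let $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$ be the $\ell_1$ proximal map.

> **Algorithm 1.** Input: $S$, $p$, $\lambda$, and any positive diagonal $D^{(0)}$ (by default $D^{(0)}_i=S_{ii}^{p/2}$).
>
> For $k=0,1,2,\dots$, with $D=D^{(k)}$:
>
> 1. Compute $B(D)$ by one symmetric eigendecomposition.
> 2. Report $\overline W(D)_{ij}=\mathbf 1\{D_i<D_j\}\,\operatorname{soft}\big(W(D)_{ij},\ \lambda(D_j/D_i)^{1/p}\big)$.
> 3. Set $D^{(k+1)}=T(D)$.

There is no step size or penalty schedule. Every reported matrix is acyclic, whatever the data.

## 3 Theoretical Guarantees: From Multipliers to Structure

### 3.1 Statistical Assumptions

Let $w_{ij}=W^*_{ij}\sigma_i/\sigma_j$ be the weights in noise units, and let $q\ge1$ bound the in-degrees. Following Daskalakis et al. (2025), put $\tau=1+\max_i\sum_jw_{ij}^2$.

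**Assumption 3.1 (Monotone Noise).** $\sigma_i\le\sigma_j$ for every edge $i\to j$.

The variances are unknown, and equal variances are a special case. This is a known identifiability condition (Park and Kim, 2020; Chang and Kim, 2025).

**Assumption 3.2 (Beta-Min).** For some $\beta\in(0,1]$, every edge has $|w_{ij}|\ge\beta$.

**Assumption 3.3 ($\epsilon$-Accurate Input).** Let $\Gamma=\Omega^{-1/2}B_*^\top SB_*\Omega^{-1/2}$ and $L,\Lambda\ge1$.

- (a) $\Gamma\succeq0.9I$, and every $2\times2$ principal submatrix of $\Gamma$ is $\preceq e^\epsilon I$.
- (b) Some acyclic $W'$ satisfies $(I-W')^\top S(I-W')\succeq e^{-\epsilon}\Omega$. Its directed paths have at most $L$ edges, each of its edges $i\to j$ has $\sigma_i\le\sigma_j$, and $\sum_j|W'_{ij}|\sigma_i/\sigma_j\le\Lambda$ for all $i$.

**Remark 3.4 (The Basic Case).** If $e^{-\epsilon}\Sigma\preceq S\preceq e^\epsilon\Sigma$ with $\epsilon\le0.1$, Assumption 3.3 holds with $W'=W^*$, $\Lambda=\tau/\beta$, and any $L\ge1$ bounding the depth of the true graph. This covers sampling error, slightly correlated noise, and small violations of Assumption 3.1. The more general form gives a better sample size for Gaussian data.

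### 3.2 Main Result

Set $\epsilon_0=10^{-4}\beta^2/\max(q,\tau)$. This tolerance has no further dependence on $d$ or on the condition number.

**Theorem 3.5 (Global Finite-Time Structure Recovery).** *Let Assumptions 3.1–3.3 hold with $0<\epsilon\le\epsilon_0$. Choose any*

$$p\ \ge\ 1+\frac{3L}\epsilon\log\frac\Lambda\epsilon,\qquad 11\sqrt{\tau\epsilon}\ \le\ \lambda\ \le\ 0.8\,\beta.$$

*Start Algorithm 1 anywhere, and put $r_0=\operatorname{dist}(D^{(0)},\widehat D)$ and $K=(p-1)\log(1+r_0/\epsilon)$. The following hold for $D=\widehat D$, and for $D=D^{(k)}$ whenever $k\ge K$.*

1. ***Exact Order:*** *$D_j\ge100D_i$ for every edge $i\to j$.*
2. ***Accurate Weights:*** *$|W(D)_{ij}-W^*_{ij}|\le10\sqrt{\tau\epsilon}\;\sigma_j/\sigma_i$ for all $i,j$.*
3. ***Exact Signed Support:*** *$\operatorname{sign}\overline W(D)_{ij}=\operatorname{sign}W^*_{ij}$ for all $i,j$.*

*The default start has $r_0\le\frac p2\log\kappa(S)$, where $\kappa$ denotes the condition number.*

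The range for $\lambda$ always contains $[\beta/9,\,4\beta/5]$. Sorting the multipliers gives a causal order without using $\lambda$. There is no upper limit on $p$, so choosing it too large costs only computation.

**Corollary 3.6 (Finite Samples).** *Let Assumptions 3.1 and 3.2 hold, let $0<\epsilon\le\epsilon_0$, and let $S=\mathbf X^\top\mathbf X/n$ come from $n$ independent observations. Theorem 3.5 applies with probability at least $1-\zeta$ in either of these cases.*

1. *The vector $\Omega^{-1/2}\xi$ is sub-Gaussian and $n\ge C\epsilon^{-2}(d+\log(2/\zeta))$. Here $C$ depends only on its sub-Gaussian norm, and $L,\Lambda$ are as in Remark 3.4.*
2. *The noise is Gaussian and $n\ge C(\epsilon^{-1}d+\epsilon^{-2}\log(d/\zeta))$. Here $C$ is absolute, $L=d$ and $\Lambda=\sqrt{2d\tau}$.*

**Remark 3.7 (Computational and Statistical Cost).** For Gaussian noise and bounded $q,\tau$, exact recovery takes $O(\beta^{-2}d+\beta^{-4}\log d)$ samples and $\widetilde O(\beta^{-2}d)$ iterations. The term $\beta^{-4}\log d$ also appears in the lower bound of Daskalakis et al. (2025). The condition number enters only the iteration count, through $\log\log\kappa$. For $n<d$, Remark 3.4 allows any spectrally accurate regularized estimate, such as the inverse of the sparse precision estimator of Cai et al. (2011).

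| Result | Convex | Main restriction | Convergence |
|---|---|---|---|
| Deng et al. (2023) | No | $d=2$, equal variances | Global |
| Rey et al. (2026) | No | Nonnegative weights, equal variances, population | Local |
| Wu and Li (2026) | No | Irrepresentability | Local |
| **Theorem 3.5** | **Yes** | Monotone noise | **Global, polynomial** |

## 4 The Reach of Convexity

### 4.1 Sharpness: Noise Profile and Depth

**Theorem 4.1 (Exactness Criterion).** *Let $S=\Sigma$, with arbitrary positive noise variances. Then $\widehat W_p\to W^*$ as $p\to\infty$ if and only if Assumption 3.1 holds.*

*Implication: under equal variances, $W^*$ is the global optimum of the population NOTEARS program (Loh and Bühlmann, 2014). So $p\mapsto\widehat W_p$ is a tractable path to that optimum in every dimension. Unlike the path of Deng et al. (2023), it varies the norm rather than a penalty weight.*

**Proposition 4.2 (Depth Barrier).** *Take a directed path with $L$ edges of weight $1/2$, unit noise variances, and $S=\Sigma$. If every entry of $\widehat W_p-W^*$ is at most $1/8$ in absolute value, then $p\ge L$.*

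*Implication: the linear dependence of $p$ on depth in Theorem 3.5 is optimal.*

### 4.2 Nonlinear Mechanisms: A Linear Program

Let $P$ have finite second moments and be Markov with respect to an unknown DAG. Suppose its conditional distribution functions $F_j(\cdot\mid x_{\mathrm{pa}(j)})$ are continuous. With $\Phi$ the standard normal distribution function, define

$$R_j(x)=\Phi^{-1}\big(F_j(x_j\mid x_{\mathrm{pa}(j)})\big),\qquad\rho_j=\mathbb E[X_jR_j(X)].$$

Then $R(X)\sim\mathcal N(0,I)$ (Rosenblatt, 1952). The number $\rho_j$ is a noise scale, equal to $\sigma_j$ for additive Gaussian noise. Consider

$$\max_\pi\ \min_j\ \mathbb E_\pi[X_jZ_j]\quad\text{over couplings }\pi\text{ of }X\sim P\text{ and }Z\sim\mathcal N(0,I).\tag{3}$$

This is a linear program in $\pi$, and it makes no reference to a graph or an order.

**Theorem 4.3 (Nonparametric Exact Convexity).** *Suppose all $\rho_j$ are equal.*

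1. *The law $\pi^*$ of $(X,R(X))$ is the unique solution of (3).*
2. *If both marginals are replaced by empirical measures of $n$ independent draws, then almost surely every sequence of solutions converges to $\pi^*$ in the Wasserstein distance $\mathcal W_2$.*
3. *The hypothesis holds whenever $X_j=f_j(X_{\mathrm{pa}(j)})+\xi_j$ with i.i.d. atomless noise. In that case, under $\pi^*$,*
$$f_j(X_{\mathrm{pa}(j)})-\mathbb Ef_j(X_{\mathrm{pa}(j)})=X_j-\mathbb E[X_j\mid Z_j].$$

*Implication: if the noise has a positive density, (3) determines each $f_j$ almost everywhere up to a constant, and hence determines the minimal DAG.*

Carlier et al. (2010) showed that transport costs with strongly separated coordinate weights produce triangular maps. That idea motivates the comparison point in Appendix B.2. In their work the order is prescribed, whereas here the program selects it. Gao et al. (2020) learn nonparametric equal-variance models sequentially, and Akbari et al. (2023) use triangular transport maps to test candidate orders.

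## 5 Limitations and Future Work

**Assumptions.** Monotone noise depends on the units of measurement. Theorem 4.1 shows that (1) cannot do without it.

**Sparsity and Samples.** The minimizer $\widehat W_p$ is generally dense. Exact zeros come from the proximal readout, whose parameter must lie in the proved range. We do not improve the sample complexity of combinatorial algorithms, and Theorem 4.3 gives no rate.

**Numerics.** Our iteration counts assume exact matrix powers. The multipliers can differ by a factor of up to $\kappa(S)^{p/2}$, so deep graphs may require extended precision. The constants are not optimized, and we report no experiments.

## 6 Conclusion

Under monotone noise, a convex spectral loss recovers the causal graph without an acyclicity constraint. Its multipliers encode the causal order, and a contraction finds them from any starting point. Exact finite-time recovery therefore holds globally, with explicit polynomial bounds.

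## References

- Akbari, Ganassali, Kiyavash (2023). Learning causal graphs via monotone triangular transport maps. arXiv:2305.18210.
- Bello, Aragam, Ravikumar (2022). DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*.
- Cai, Liu, Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*.
- Carlier, Galichon, Santambrogio (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*
- Chang, Kim (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.
- Chen, Drton, Wang (2019). On causal discovery with an equal-variance assumption. *Biometrika*.
- Cohen, Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
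- Daskalakis, Kandiros, Yao (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Deng, Bello, Aragam, Ravikumar (2023). Global optimality in bivariate gradient-based DAG learning. *NeurIPS*.
- Denisov, McMahan, Rush, Smith, Thakurta (2022). Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*.
- Gao, Ding, Aragam (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.
- Ghoshal, Honorio (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Loh, Bühlmann (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*.
- Park, Kim (2020). Identifiability of Gaussian structural equation models with homogeneous and heterogeneous error variances. arXiv:1901.10134.
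- Peters, Bühlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*.
- Rey, Navarro, Segarra, Mateos (2026). Exploiting non-negativity in DAG structure learning. arXiv:2605.19947.
- Rosenblatt (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.*
- Rush (2026). Global convergence of multiplicative updates for the matrix mechanism. arXiv:2603.19465.
- Santambrogio (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, Li (2026). Smooth, sparse, and stable: Finite-time exact skeleton recovery via smoothed proximal gradients. arXiv:2601.18189.
- Zheng, Aragam, Ravikumar, Xing (2018). DAGs with NO TEARS. *NeurIPS*.

## Appendix A. Proofs for Section 2

We use three standard facts, for $A\succ0$ and $0\le s\le1$.

- **(F1) Löwner–Heinz.** The map $A\mapsto A^s$ preserves $\preceq$, and $A\mapsto A^{-s}$ reverses it. For $s>0$, the first statement extends to semidefinite matrices.
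- **(F2) Jensen.** $x^\top A^sx\le\|x\|^{2(1-s)}(x^\top Ax)^s$.
- **(F3) Cauchy–Schwarz.** $(x^\top y)^2\le(x^\top Ax)(y^\top A^{-1}y)$.

### A.1 Proof of Theorem 2.2

Let $\sigma^2$ be the common variance and put $Q=B_*^{-1}(I-W)$. The objective equals $\sigma^2\|Q\|_{\mathrm{op}}^2$, and $W=W^*$ corresponds to $Q=I$.

Suppose $\|Q\|_{\mathrm{op}}\le1$. Since $B_*Q$ has unit diagonal,

$$Q_{ii}=1+\sum_{j:\,i\to j}W^*_{ij}Q_{ji}.$$

Proceed in reverse topological order. If row $j$ of $Q$ equals $e_j^\top$ for every child $j$ of $i$, then $Q_{ii}=1$. Row $i$ has norm at most one, so it equals $e_i^\top$. Hence $Q=I$. ∎

### A.2 Proof of Theorem 2.3

(1) With $U=DS^{-1/2}$ we have $N^\alpha=U(U^\top U)^{\alpha-1}U^\top$. Therefore

$$\frac1{T(D)_i}=\Big[S^{-1/2}\big(S^{-1/2}D^2S^{-1/2}\big)^{-(1-\alpha)}S^{-1/2}\Big]_{ii}.$$

By (F1), $T$ preserves order. It is homogeneous of degree $2(1-\alpha)=\gamma$. Thus $e^{-r}D\le D'\le e^rD$ implies $e^{-\gamma r}T(D)\le T(D')\le e^{\gamma r}T(D)$. Banach's theorem gives a unique fixed point, which attracts every orbit.

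(2) For $B=B(D)$, the identity $S=DN^{-1}D$ gives

$$B^\top SB=N^{2\alpha-1}=N^{1/(p-1)}.\tag{4}$$

The gradient of $\frac1p\operatorname{tr}[(B^\top SB)^{p/2}]$ with respect to $B$ is therefore

$$SB(B^\top SB)^{p/2-1}=DN^{\alpha-1}N^{1-\alpha}=D.$$

At $\widehat D$, the matrix $B$ has unit diagonal and the gradient is diagonal. This is the optimality condition for (1).

(3) The hypothesis says $D\le T(D)$. The orbit of $D$ then increases to $\widehat D$. Likewise, $D\ge T(D)$ implies $D\ge\widehat D$.

(4) The value $T(aI)_i=a^\gamma/(S^{-\alpha})_{ii}$ lies between $a^\gamma\lambda_{\min}(S)^\alpha$ and $a^\gamma\lambda_{\max}(S)^\alpha$. Since $\alpha/(1-\gamma)=p/2$, the two comparisons in (3) apply at $a=\lambda_{\min}(S)^{p/2}$ and $a=\lambda_{\max}(S)^{p/2}$. ∎

## Appendix B. Proof of Global Finite-Time Structure Recovery (Theorem 3.5)

### B.1 Notation and Strategy

The hypotheses give $\epsilon\le10^{-4}$ and $p\ge4$, so $\frac12<\alpha\le\frac23$. For a positive diagonal $D$, define

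$$t_j=\frac{D_j}{\sigma_j},\qquad c_j=\frac{t_j^{2\alpha}}{D_j}=\Big(\frac{D_j}{\sigma_j^p}\Big)^{1/(p-1)}.$$

Then

$$B(D)_{jj}=c_j\,(N^\alpha)_{jj}/t_j^{2\alpha}.\tag{5}$$

The matrix $Y=DB_*\Omega^{-1/2}$ is invertible and satisfies $Y^\top N^{-1}Y=\Gamma$. Its columns are

$$y_j=t_je_j-\sum_iw_{ij}t_ie_i,\qquad\text{so}\quad\|y_j\|^2=t_j^2(1+\eta_j^2),\quad\text{where}\quad\eta_j^2=\sum_iw_{ij}^2\frac{t_i^2}{t_j^2}.$$

For $i\ne j$, Assumption 3.3(a) says $\|N^{-1/2}[y_i,y_j]\|_{\mathrm{op}}^2\le e^\epsilon$. Hence

$$y_iy_i^\top+y_jy_j^\top\preceq e^\epsilon N,\qquad y_j^\top N^{-1}y_j\le e^\epsilon.\tag{6}$$

Stage 1 bounds every diagonal entry of $N^{1/2}$ by a comparison argument. Stage 2 shows that these bounds force the multipliers to separate along each true edge. Stage 3 recovers the weights and the support.

### B.2 Stage 1: A Lower Barrier for the Multipliers

**Step 1.1: The Comparison Point.** Let $\ell(i)\in\{0,\dots,L\}$ be the length of the longest path of $W'$ ending at $i$. Put

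$$\delta=(\epsilon/\Lambda)^3,\qquad D_i^\circ=\sigma_i^p\,e^{-5(p-1)\epsilon}\,\delta^{L-\ell(i)}.$$

In Steps 1.1 and 1.2, all quantities are evaluated at $D=D^\circ$. The choice of $p$ gives $e^{-6\epsilon}\le c_i\le e^{-5\epsilon}$. On each edge $i\to j$ of $W'$,

$$t_i/t_j=(\sigma_i/\sigma_j)^{p-1}\delta^{\ell(j)-\ell(i)}\le\delta.$$

Let $E=DW'D^{-1}$, so that $|E_{ij}|=|W'_{ij}|(\sigma_i/\sigma_j)(t_i/t_j)$. Since $1-\alpha\ge1/3$,

$$\sum_j|E_{ij}|\le\epsilon,\qquad\sum_j|E_{ij}|\,t_j^\alpha\le\Lambda\delta^{1-\alpha}t_i^\alpha\le\epsilon\,t_i^\alpha.\tag{7}$$

**Step 1.2: Verifying the Barrier.** Inverting Assumption 3.3(b) gives

$$N\preceq e^\epsilon(I-E)\operatorname{diag}(t_1^2,\dots,t_d^2)(I-E)^\top.$$

The vectors $x_j=(I-E)^{-\top}e_j$ therefore satisfy

$$x_j^\top Nx_j\le e^\epsilon t_j^2,\qquad e_i=x_i-\sum_jE_{ij}x_j.$$

The second identity and (7) give $\max_j\|x_j\|\le(1-\epsilon)^{-1}$. By (F2),

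$$\|N^{\alpha/2}x_j\|\le(1-\epsilon)^{-1/2}e^{\epsilon/2}\,t_j^\alpha.$$

Apply $N^{\alpha/2}$ to the identity for $e_i$, and use the triangle inequality and (7):

$$(N^\alpha)_{ii}=\|N^{\alpha/2}e_i\|^2\le\frac{(1+\epsilon)^2e^\epsilon}{1-\epsilon}\,t_i^{2\alpha}\le e^{5\epsilon}t_i^{2\alpha}.$$

By (5), $B(D^\circ)_{ii}\le1$ for all $i$. Theorem 2.3(3) gives $\widehat D\ge D^\circ$. Thus $c_i\ge e^{-6\epsilon}$ also holds at $\widehat D$.

**Step 1.3: Passing to the Iterates.** For $k\ge K$, contraction gives $\operatorname{dist}(D^{(k)},\widehat D)\le e^{-k/(p-1)}r_0\le\epsilon$. The bound on $r_0$ for the default start follows from Theorem 2.3(4).

From now on, let $D$ be any point with $\operatorname{dist}(D,\widehat D)\le\epsilon$. Then $\operatorname{dist}(D,T(D))\le2\epsilon$, and so

$$B(D)_{jj}\le e^{2\epsilon},\qquad c_j\ge e^{-7\epsilon}.\tag{8}$$

By (5), $(N^\alpha)_{jj}\le e^{9\epsilon}t_j^{2\alpha}$. Applying (F2) with exponent $1/(2\alpha)\le1$ yields

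$$(N^{1/2})_{jj}\le e^{9\epsilon}t_j\qquad\text{for all }j.\tag{9}$$

### B.3 Stage 2: The Multipliers Follow the Causal Order

We prove $\eta_j^2\le\epsilon$ by induction along a true topological order. Sources have $\eta_j=0$. Fix $j$ and a parent $i$, for which $\eta_i^2\le\epsilon$ is already known.

**Step 2.1: Reduction to Two Dimensions.** Define the $d\times2$ matrix

$$V=t_i^{-1}\big[\,y_i,\ -(\beta/w_{ij})\,y_j\,\big].$$

It has rank two, and its $i$th row is $u^\top=(1,\beta)$. Since $\beta\le|w_{ij}|$, (6) gives $t_i^2VV^\top\preceq e^\epsilon N$. By (F1) and (9),

$$u^\top(V^\top V)^{-1/2}u=\big[(VV^\top)^{1/2}\big]_{ii}\le e^{9.5\epsilon}.\tag{10}$$

After row $i$ is deleted, the first column of $V$ has norm $\eta_i$. The second has norm at most

$$m=\frac{\beta\,t_j}{|w_{ij}|\,t_i}\sqrt{1+\eta_j^2}.$$

Let $g_1,g_2$ be the standard basis of $\mathbb R^2$. A positive semidefinite $2\times2$ matrix is $\preceq$ twice its diagonal, so

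$$V^\top V\preceq uu^\top+2\eta_i^2g_1g_1^\top+2m^2g_2g_2^\top.$$

From $g_1=u-\beta g_2$ we get $g_1g_1^\top\preceq2uu^\top+2g_2g_2^\top$. With $\mu=\max(1,\sqrt2\,m)$, it follows that

$$V^\top V\preceq(1+4\eta_i^2)H\preceq e^{4\epsilon}H,\qquad H=uu^\top+\mu^2g_2g_2^\top.\tag{11}$$

**Step 2.2: The Two-Dimensional Computation.** We have $\det H=\mu^2$, $\operatorname{tr}H=1+\beta^2+\mu^2$ and $u^\top H^{-1}u=1$. Cayley–Hamilton, applied to $H^{1/2}$, gives

$$H^{-1/2}=\frac{I+\mu H^{-1}}{\sqrt{\operatorname{tr}H+2\mu}}.$$

Using $(1+\mu)^2+\beta^2\le(1+\mu)(1+\mu+\beta^2)$, we obtain

$$(u^\top H^{-1/2}u)^2=\frac{(1+\mu+\beta^2)^2}{(1+\mu)^2+\beta^2}\ge1+\frac{\beta^2}{1+\mu}\ge1+\frac{\beta^2}{2\mu}.$$

By (10), (11) and (F1), the left side is at most $e^{23\epsilon}\le1+24\epsilon$. Hence $\mu\ge\beta^2/(48\epsilon)>1$. This forces $\mu=\sqrt2\,m$ and $m\ge\beta^2/(68\epsilon)$, that is,

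$$|w_{ij}|\,\frac{t_i}{t_j}\le\frac{68\,\epsilon}\beta\sqrt{1+\eta_j^2}.\tag{12}$$

**Step 2.3: Closing the Induction.** Square (12) and sum over the at most $q$ parents of $j$. Since $\epsilon\le10^{-4}\beta^2/q$,

$$\eta_j^2\le68^2\,q\,\epsilon^2\beta^{-2}(1+\eta_j^2)\le0.47\,\epsilon\,(1+\eta_j^2).$$

Thus $\eta_j^2\le\epsilon$, and the bound does not deteriorate with depth. Returning to (12) and using Assumption 3.1,

$$\frac{D_i}{D_j}\le\frac{t_i}{t_j}\le\frac{69\,\epsilon}{\beta^2}<\frac1{100}.$$

This proves conclusion 1.

### B.4 Stage 3: Weights and Exact Zeros

Fix $j$. Put $A=N/t_j^2$, $v=y_j/t_j$ and $a=\alpha-\frac12\in(0,\frac16]$. By Stage 2, (6) and (9),

$$e_j^\top v=1,\quad\|v-e_j\|\le\sqrt\epsilon,\quad\|v\|^2\le e^\epsilon,\quad v^\top A^{-1}v\le e^\epsilon,\quad(A^{1/2})_{jj}\le e^{9\epsilon}.$$

**Step 3.1: Two Approximate Eigenvectors.** For $0\le s\le1$, (F2) gives $v^\top A^{-s}v\le e^\epsilon$. Then (F3) gives $(A^s)_{jj}\ge e^{-\epsilon}$. Taking $s=\alpha$ and using (5) and (8),

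$$e^{-7\epsilon}\le c_j\le e^{3\epsilon}.\tag{13}$$

By (F2) with exponent $4a\le1$, we have $(A^{2a})_{jj}\le e^{9\epsilon}$. By (F3), we have $v^\top A^{-1/2}v\ge e^{-9\epsilon}$. Expanding the squares,

$$\|A^ae_j-e_j\|^2\le e^{9\epsilon}-2e^{-\epsilon}+1\le12\epsilon,$$

$$\|A^{-1/2}v-v\|^2\le2e^\epsilon-2e^{-9\epsilon}\le21\epsilon.$$

**Step 3.2: Bound on the Estimation Error.** Let $z=(B(D)-B_*)e_j$, so that $Dz=N^\alpha e_j-\sigma_jy_j$. Since $S=DN^{-1}D$ and $t_j^{2\alpha-1}=c_j\sigma_j$,

$$\|S^{1/2}z\|=\|N^{-1/2}Dz\|=\sigma_j\,\|c_jA^ae_j-A^{-1/2}v\|.$$

By the triangle inequality, the last norm is at most

$$c_j\sqrt{12\epsilon}+|c_j-1|+\sqrt\epsilon+\sqrt{21\epsilon}\le9.2\sqrt\epsilon.$$

Assumption 3.3(a) gives $S\succeq0.9\Sigma$. Since $\Sigma^{-1}=B_*\Omega^{-1}B_*^\top$,

$$(S^{-1})_{ii}\le\frac{(\Sigma^{-1})_{ii}}{0.9}=\frac{1+\sum_kw_{ik}^2}{0.9\,\sigma_i^2}\le\frac\tau{0.9\,\sigma_i^2}.\tag{14}$$

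By (F3), $|z_i|\le\sqrt{(S^{-1})_{ii}}\,\|S^{1/2}z\|\le10\sqrt{\tau\epsilon}\,\sigma_j/\sigma_i$. For $i\ne j$ we have $z_i=W^*_{ij}-W(D)_{ij}$, and both matrices have zero diagonal. This proves conclusion 2.

**Step 3.3: Support Identification.** Measure entry $(i,j)$ in units of $\sigma_j/\sigma_i$. Since $D_j^{1/p}=\sigma_jc_j^{1-1/p}$, (13) places the proximal threshold between $e^{-10\epsilon}\lambda$ and $e^{10\epsilon}\lambda$. It therefore lies strictly between $10\sqrt{\tau\epsilon}$ and $0.9\beta$.

On a non-edge, the entry of $W(D)$ has magnitude at most $10\sqrt{\tau\epsilon}$, so it is set to zero. On an edge, the error is at most $10\sqrt{\tau\epsilon}\le0.1\beta$. The entry then has the correct sign and magnitude at least $0.9\beta$, so it survives the threshold. Its indicator equals one by conclusion 1. This proves conclusion 3. ∎

## Appendix C. Proof of Corollary 3.6

The matrix $\Gamma$ is the sample second-moment matrix of the isotropic vector $\Omega^{-1/2}\xi$.

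(1) For $n\ge d+\log(2/\zeta)$, with probability at least $1-\zeta$,

$$\|\Gamma-I\|_{\mathrm{op}}\le C'\sqrt{(d+\log(2/\zeta))/n},$$

where $C'$ depends only on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1). For large $C$ this is at most $\epsilon/2$, and Remark 3.4 applies.

(2) The singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x$ to be a large constant multiple of $\sqrt{\log(d/\zeta)}$. Applying this bound with $r=d$, and with $r=2$ to every pair of columns, gives Assumption 3.3(a).

Label the nodes by nondecreasing $\sigma_j$, breaking ties by a topological order. By Assumption 3.1, this labeling is topological. Let $W'$ hold the least-squares coefficients of each data column on all earlier columns. The residual columns are orthogonal, so

$$(I-W')^\top S(I-W')=\operatorname{diag}(s_1^2,\dots,s_d^2).$$

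The $j$th residual is the projection of the $j$th noise column onto the orthogonal complement of $j-1$ columns independent of it. Hence $ns_j^2/\sigma_j^2\sim\chi^2_{n-j+1}$. The Gaussian bound with $r=1$ gives

$$s_j/\sigma_j\ge\sqrt{1-d/n}-x/\sqrt n\ge e^{-\epsilon/2}.$$

A union bound makes all these events hold together with probability at least $1-\zeta$.

Finally, $s_j^2\le\sigma_j^2\Gamma_{jj}\le e^\epsilon\sigma_j^2$ and $\sum_j(W'_{ij})^2/s_j^2\le(S^{-1})_{ii}$. With (14), this gives $\sum_j(W'_{ij}\sigma_i/\sigma_j)^2\le2\tau$. By Cauchy–Schwarz, Assumption 3.3(b) holds with $L=d$ and $\Lambda=\sqrt{2d\tau}$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.1

Under Assumption 3.1, Remark 3.4 applies for every small $\epsilon$, with $L$ and $\Lambda$ fixed. Conclusion 2 of Theorem 3.5 then gives $\widehat W_p\to W^*$.

Conversely, suppose $\widehat W_p\to W^*$. Use the definitions of Appendix B.1 at $D=\widehat D$. By (2), $D_i/D_j\to0$ on every true edge, so $\eta_j\to0$ for all $j$.

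Let $M=(I-\widehat W_p)^\top\Sigma(I-\widehat W_p)$, which tends to $\Omega$. By (4) and Jensen's inequality,

$$D_i=(N^\alpha)_{ii}=(M^{p/2})_{ii}\ge M_{ii}^{p/2}.$$

Since $S=\Sigma$, we have $N=YY^\top\succeq y_jy_j^\top$. By (F1),

$$D_j=(N^\alpha)_{jj}\ge t_j^{2\alpha}(1+\eta_j^2)^{\alpha-1}.$$

Thus $c_j\le1+\eta_j^2$. For an edge $i\to j$ and large $p$,

$$M_{ii}^{1/2}\le D_i^{1/p}\le D_j^{1/p}\le\sigma_j(1+\eta_j^2).$$

Letting $p\to\infty$ gives $\sigma_i\le\sigma_j$. ∎

### D.2 Proof of Proposition 4.2

The singular values of $B_*$ lie in $[\frac12,\frac32]$, so $\kappa(\Sigma)\le9$. On each edge, the estimated forward weight is at least $3/8$, and the reverse weight is at most $1/8$ in absolute value. By (2), the multiplier grows by a factor of at least $3$ along each edge. Theorem 2.3(4) then gives $3^L\le\kappa(\Sigma)^{p/2}\le3^p$. ∎

### D.3 Proof of Theorem 4.3

We use the following fact. Among couplings of two laws on $\mathbb R$ with finite second moments, the monotone coupling is the unique maximizer of the expected product (Santambrogio, 2015, Theorem 2.9).

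(1) Label the nodes topologically, and let $\rho$ be the common value of the $\rho_j$. The coupling $\pi^*$ has objective value $\rho$. Let $\pi$ satisfy $\mathbb E_\pi[X_jZ_j]\ge\rho$ for all $j$. We show by induction that $Z_j=R_j(X)$ almost surely.

Assume this for all $i<j$. Then $X_i=F_i^{-1}(\Phi(Z_i)\mid X_{\mathrm{pa}(i)})$ almost surely for $i<j$, where $F_i^{-1}$ is the quantile function. So $X_{<j}$ is a function of $Z_{<j}$, and is therefore independent of $Z_j$.

Given $X_{<j}$, the pair $(X_j,Z_j)$ thus couples $F_j(\cdot\mid X_{\mathrm{pa}(j)})$ with $\mathcal N(0,1)$. The monotone coupling of these laws is $Z_j=R_j(X)$. Averaging over $X_{<j}$ gives $\mathbb E_\pi[X_jZ_j]\le\rho$, with equality only if $Z_j=R_j(X)$ almost surely. This completes the induction.

(2) Almost surely, both empirical measures converge in $\mathcal W_2$. Their couplings are then tight with uniformly integrable second moments, and hence relatively compact in $\mathcal W_2$. Gluing $\pi^*$ to optimal plans between each marginal and its empirical measure gives feasible couplings that converge to $\pi^*$. The objective is $\mathcal W_2$-continuous, so every limit point of empirical solutions solves (3). By part 1, it equals $\pi^*$.

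(3) If $F$ is the noise distribution function, then $R_j(X)=\Phi^{-1}(F(\xi_j))$. This variable is centered and independent of $X_{\mathrm{pa}(j)}$. So $\rho_j=\mathbb E[\xi_j\Phi^{-1}(F(\xi_j))]$, which does not depend on $j$. Under $\pi^*$, the variable $Z_j$ determines $\xi_j$ almost surely. Hence $\mathbb E[X_j\mid Z_j]=\mathbb Ef_j(X_{\mathrm{pa}(j)})+\xi_j$, which gives the stated identity. ∎
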